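# Fourier Phasing with a Phase-Uncertain Mask in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier phasing seeks an object from the intensity of its Fourier transform. For objects of rank at least two, a random phase mask enforces uniqueness even when its phases are known only within a fixed tolerance $\delta\pi$. This paper determines the permissible tolerance in one dimension, where an object with $N+1$ pixels has $2^N$ ambiguities. The object is real and of bounded contrast, and either it or the known mask amplitude carries a vanishingly small random ripple.

For uniformly distributed calibration errors, the uniqueness threshold is $\delta\approx N^{-1/2}$. Above it, the logarithm of the number of solutions is about $\delta^2N$, yet the largest mask error of a solution is only about $\delta^3$. For worst-case calibration errors the threshold is $\delta\approx N^{-3/2}$. All four laws are proved from above and below, up to logarithmic factors. They rest on a sharp separation theorem for the polynomials that share their modulus on the unit circle with a random polynomial.

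## 1. Introduction

In Fourier phasing one records the intensity of a Fourier transform and tries to infer the missing phases. The difficulty depends on the dimension. In two or more dimensions, the $z$-transform of a randomly masked object is almost surely irreducible, up to a monomial. Fannjiang [2] used this to prove uniqueness with an exactly known mask. Fannjiang and Liao [1] then treated masks whose phases are known only within $\delta\pi$, with $\delta$ independent of the image size, and recovered the mask along with the object.

These results require that the support not lie on a line, as does their later development in [3]. In one dimension the $z$-transform splits into linear factors, and any subset of its zeros can be reflected in the unit circle without changing the data [4, 5]. This suggests a question: *how accurately must a random mask be calibrated to make up for the missing dimension?*

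The closest answer we know is due to Beinert and Plonka [5]. They proved that the exact phases of two suitable entries, together with the Fourier intensity, determine almost every one-dimensional signal. Their argument is algebraic and provides no tolerance. Jaming, Kellay and Perez [6] estimated the effect of flipping a zero of a band-limited function. Elser and Eisebitt [7] studied a different uniqueness transition, driven by photon noise.

The question is also connected with random polynomials. The zeros of a Kac polynomial nearest to the unit circle lie at distance of order $N^{-2}$, as shown by Michelen and Sahasrabudhe [8] and by Cook, Nguyen, Yakir and Zeitouni [9]. Flipping such a zero hardly changes the coefficients. For uniqueness, however, one must control all $2^N$ flips at once, allow for cancellation among them, and detect each through the phases of the coefficients alone.

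We show that flipping any $k$ zeros changes these phases by at least about $(k/N)^{3/2}$ on average, and that this is sharp for every $k$. From there we obtain the uniqueness thresholds, the number of solutions and their accuracy.

Section 2 sets up the model and Section 3 states the theorems. Section 4 transfers them to deterministic objects, and Section 5 concludes. The proofs occupy Appendices A, B and C.

## 2. Random-mask-aided phasing in one dimension

Let $\mathcal P_k$ be the space of complex polynomials of degree at most $k$. We identify an array $g$ on $\{0,\dots,N\}$ with $G(z)=\sum_n g(n)z^n\in\mathcal P_N$. Norms $\|\cdot\|_q$ refer to arrays, and arrays written in lower case are multiplied entrywise.

The mask is $\mu=e^{i\phi}$, with independent phases uniform on $[0,2\pi)$. The object is a slight perturbation of an arbitrary real profile $b$ of contrast at most $K$:
$$
f(n)=b(n)\,|1+s\zeta(n)|,\qquad K^{-1}\le |b(n)|\le 1,\qquad 0<s\le 1/\log N. \tag{1}
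$$
The $\zeta(n)$ are independent standard complex Gaussians, independent of $\phi$. The masked object is $g=\mu f$. The data are the values of $|G|^2$ at the $(2N+1)$-th roots of unity, which determine $|G|$ on the unit circle $\mathbb T$.

An estimate $\phi_0$ of the mask is given, with $|\phi(n)-\phi_0(n)|\le\delta\pi$ modulo $2\pi$, where $0<\delta\le 1/8$. As in [1], a **solution** is a pair $(\tilde f,\tilde\phi)$ on $\{0,\dots,N\}$ such that $\tilde f$ is real, $e^{i\tilde\phi}\tilde f$ produces the data, and
$$
|\tilde\phi(n)-\phi_0(n)|\le\delta\pi \pmod{2\pi}\qquad\text{for all } n. \tag{2}
$$

For a set $A$ of zeros of $G$, put
$$
G_A=G\prod_{a\in A}B_a,\qquad B_a(z)=|a|\,\frac{z-1/\bar a}{z-a}.
$$
Since $g$ has a density, the following classical fact applies almost surely.

**Proposition 1** ([4]; [5, Theorem 2.2]). *Suppose $G$ has $N$ simple nonzero zeros, none on $\mathbb T$ and no two symmetric in $\mathbb T$. Then the elements of $\mathcal P_N$ with modulus $|G|$ on $\mathbb T$ are exactly the $e^{i\theta}G_A$.*

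Call $A$ **admissible** if some solution has $e^{i\tilde\phi}\tilde f=e^{i\theta}g_A$. Almost surely no $g_A$ has a zero entry, because flips preserve null sets (see (13)). Two masks obeying (2) differ in phase by at most $\pi/4$, so $A$ determines $\tilde f$ up to a global sign. Moreover, the numbers $|g_A(N)|=|g(N)|\prod_{a\in A}|a|$ are almost surely distinct. Hence the number $\nu$ of admissible sets equals the number of solution objects up to sign.

Write $|t|_\pi$ for the distance from $t$ to $\pi\mathbb Z$, and define
$$
d(A)=\min_\theta\frac1{N+1}\sum_{n}\big|\arg g_A(n)-\arg g(n)-\theta\big|_\pi .
$$
For a solution belonging to $A$, the summand may be replaced by $|\tilde\phi(n)-\phi(n)-\theta|_\pi$. Thus $d(A)$ is its mean mask error up to a global phase. Let $d_{\max}$ be the largest such error among all solutions.

## 3. Uniqueness

Throughout, $C,c,c_0$ are positive absolute constants, $N$ is sufficiently large, and $\Lambda$ is any number with
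$$
K/s\le\Lambda\le N^{c_0}.
$$
"With high probability" means with probability at least $1-C/\Lambda$. In the main case $K$ is fixed, $s=1/\log N$ and $\Lambda=K\log N$, so powers of $\Lambda$ are logarithmic factors.

The first theorem concerns the calibration errors used for the high-resolution masks in the experiments of [1].

**Theorem 1.** *Let $\phi_0=\phi-\delta\psi$, where the $\psi(n)$ are independent, uniform on $[-\pi,\pi]$, and independent of $(f,\phi)$.*

*(a) If $\delta\le\Lambda^{-C}N^{-1/2}$, then with high probability every solution has $\tilde f=\pm f$ and $\tilde\phi-\phi$ constant.*

*(b) If $\Lambda^{C}N^{-1/2}\le\delta\le1/8$, then with high probability*
$$
\Lambda^{-C}\delta^2N\le\log\nu\le\Lambda^{C}\delta^2N,\qquad 
\Lambda^{-C}\delta^3\le d_{\max}\le\Lambda^{C}\delta^3 .
$$
*In addition, every solution satisfies, for one choice of sign, $|\tilde f(n)\mp f(n)|\le\Lambda^C\delta^3$ at all but $N/\Lambda$ pixels.*

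**Remark 1.** In the main case, take $\delta=N^{-1/4}$. There are then $\exp(N^{1/2+o(1)})$ solutions, and each reduces the mask error from $N^{-1/4}$ to at most $N^{-3/4+o(1)}$. The false solutions we construct have the same signs as $f$, so a nonnegativity constraint does not move the threshold.

The second theorem assumes no distribution for the calibration errors.

**Theorem 2.** *With high probability both of the following hold.*

*(a) If $\delta\le\Lambda^{-C}N^{-3/2}$, uniqueness as in Theorem 1(a) holds for every estimate with $|\phi_0-\phi|\le\delta\pi$.*

*(b) If $\delta\ge\Lambda^{C}N^{-3/2}$, uniqueness fails for every estimate with $|\phi_0-\phi|\le\delta\pi/2$.*

**Remark 2.** Between the two thresholds, overstating the tolerance by a factor of two destroys uniqueness. In this range the nearest false solutions are excluded only by pixels whose true phase lies near an end of its permitted interval.

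Both theorems rest on the following property of the random polynomial $G$.

**Theorem 3.** *(a) With high probability, every set $A$ of zeros satisfies*
$$
d(A)\ge\Lambda^{-C}\big(|A|/N\big)^{3/2}.
$$
*(b) For each $1\le k\le N$, with high probability some set of $k$ zeros has $d(A)\le\Lambda^{C}(k/N)^{3/2}$.*

**Remark 3.** Here is a heuristic reading of the exponents. About $k$ zeros lie within $k/N^2$ of $\mathbb T$. They generate $2^k$ candidates, whose phases move by about $(k/N)^{3/2}$. Each candidate passes the $N+1$ tests (2) with probability about $\exp(-N(k/N)^{3/2}/\delta)$. The two exponentials balance at $k=\delta^2N$.

## 4. Extension to general masks

The ripple in (1) can be moved from the object to the mask. Let $\mu(n)=|1+s\zeta(n)|e^{i\phi(n)}$, with known amplitudes and uncertain phases. Following [1, Section 4], absorb the amplitudes into the object. The array $f|\mu|$ then has the form (1), and $1/2\le|\mu|\le2$ with high probability.

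**Corollary 1.** *For this mask, Theorems 1–3 hold for every deterministic real object with $K^{-1}\le|f(n)|\le1$.*

## 5. Conclusion

In one dimension, a random mask restores uniqueness up to an uncertainty of $N^{-1/2}$ under uniform calibration errors, and up to $N^{-3/2}$ in the worst case. Beyond the first threshold the solutions are numerous, but their error is cubic in the uncertainty.

The results are asymptotic. The powers of $\Lambda$ are large and have not been optimized, and no reconstruction algorithm is claimed. The exponents persist for any ripple $s=N^{-o(1)}$ allowed by (1). The case $s=0$, a deterministic object with a pure phase mask, is not covered.

## Appendix A. Proof of Theorem 3(a)

### A.1. Preliminaries

Put $\sigma=1/\Lambda$. Since $\Lambda\ge\log N$, constants and logarithms can be absorbed into powers of $\Lambda$. We take $c_0$ so small that every fixed power of $\Lambda$ used below is at most $N^{1/4}$. The constants $C,c$ may change from line to line. For a complex subspace $E$, let $\xi_E$ denote a standard complex Gaussian vector in $E$.

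By rotation invariance, $g(n)$ has the law of $b(n)(e^{i\phi(n)}+s\zeta(n))$. Since $s|b(n)|\ge\sigma$, we may write
$$
g=g^\circ+\sigma\xi ,
$$
where $\xi$ is standard complex Gaussian and independent of $g^\circ$. The entries of $g^\circ$ are independent and rotation invariant, with variance at most $2$ and bounded third moments.

Both $g$ and $g^\circ$ are $C$-Lipschitz images of standard Gaussian vectors. Gaussian concentration therefore gives, for any $1$-Lipschitz function $F$ of either,
$$
\mathbb P(|F-\mathbb EF|>t)\le Ce^{-ct^2}. \tag{3}
$$

Let $\omega_j$ be the $(N+1)$-th roots of unity, and let $\hat g(j)=G(\omega_j)/\sqrt{N+1}$ be the unitary Fourier transform. With high probability,
$$
\sigma\le|g(n)|\le2\ \ \forall n,\qquad |\hat g(j)|\ge N^{-2}\ \ \forall j,\qquad \max_{\mathbb T}|G|\le\Lambda\sqrt N. \tag{4}
$$
The first bound uses $s\le1/\log N$. The second uses the density of $\sigma\xi$. The third follows from (3) on a grid and Bernstein's inequality.

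For an array $x$, let $[x]_r$ be the least $\lambda\ge0$ such that at most $r$ entries exceed $\lambda$ in modulus. For a matrix, let $[T]_r=\min_{\operatorname{rank}L\le r}\|T-L\|$. For a normal matrix, this equals $[\cdot]_r$ of its array of eigenvalues. In both cases $[x+y]_{r+r'}\le[x]_r+[y]_{r'}$. Also
$$
[x]_r\le r^{-1/q}\|x\|_q,\qquad [T]_r\le r^{-1/2}\|T\|_{\rm HS}.
$$

Let $\tilde g$ be the rotation of $g_A$ attaining $d(A)$, and let $e(n)$ be the corresponding summands. Under (4) we have $|\operatorname{Im}(\bar g\tilde g)|\le2|\tilde g|e$ and $\|\tilde g\|_2=\|g\|_2$. Discarding $\lfloor r/2\rfloor$ entries for each factor gives
$$
[\operatorname{Im}(\bar g\tilde g)]_r\le C(N/r)^{3/2}d(A),\qquad r\ge2. \tag{5}
$$

For a monic $Q$ of degree $N-k$, let $E_Q=Q\mathcal P_k$, and define
$$
J(PQ)=P^*Q,\qquad P^*(z)=z^k\overline{P(1/\bar z)}.
$$
By Parseval's identity, $J$ is a conjugate-linear isometric involution of the $(k+1)$-dimensional space $E_Q$. For $Q_A=\prod_{a\notin A}(z-a)$ we have $g\in E_{Q_A}$, and $Jg$ is a rotation of $g_A$.

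### A.2. Counting factorizations

The subspace $E_{Q_A}$ depends on $g$. The next lemma lets us treat it as fixed. Its proof uses the sub-mean-value inequality familiar from Fock spaces [10].

**Lemma 1.** *Let $\Omega_Q\subset E_Q$ be a measurable family of sets such that $\mathbb P(x+\sigma\xi_{E_Q}\in\Omega_Q)\le\eta$ for all $Q$ and all $x\in E_Q$. Then*
$$
\mathbb E\,\#\{A:|A|=k,\ g\in\Omega_{Q_A}\}\le2^{k+1}\binom Nk\eta .
$$

*Proof.* Condition on $g^\circ$. The map $(P,Q)\mapsto PQ$ is holomorphic and almost everywhere $\binom Nk$-to-one. Its real Jacobian is the squared modulus of a polynomial. By the area formula, the expected count equals
$$
\int dQ\int_{\Omega_Q}I_Q(w)\,dw,\qquad\text{where}\quad \int dQ\int_{E_Q}I_Q(w)\,dw=\binom Nk .
$$
Here $I_Q(w)=|F_Q(w)|^2e^{-\|w\|_2^2/\sigma^2}$ with $F_Q$ entire on $E_Q$. Indeed, the center of the Gaussian contributes only a constant times $|e^{\langle w,g^\circ\rangle/\sigma^2}|^2$.

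For fixed $w$, the function $y\mapsto I_Q(w+y)e^{\|y\|_2^2/\sigma^2}$ is the squared modulus of an entire function, hence subharmonic. Averaging it against the probability density proportional to $e^{-2\|y\|_2^2/\sigma^2}$ gives
$$
I_Q(w)\le2^{k+1}\,\mathbb E\,I_Q(w+\sigma\xi_{E_Q}).
$$
By Fubini's theorem, $\int_{\Omega_Q}I_Q\le2^{k+1}\eta\int_{E_Q}I_Q$. Now integrate over $Q$. ∎

We also need a small-ball estimate. Let $E\subset\mathbb C^{N+1}$ be a complex subspace, and let $U:E\to\mathbb C^{N+1}$ be linear or conjugate-linear. Put
$$
q(x)=\operatorname{Im}(\bar x\,Ux),\qquad E^I=\{y\in E: y(n)=(Uy)(n)=0\text{ for all }n\in I\}.
$$

**Lemma 2.** *Suppose that for every $I$ with $|I|<2p$ there are an index $n$ and a unit vector $y\in E^I$ with $|q(y)(n)|\ge\tau>0$. Then for all $x\in E$ and $\lambda>0$,*
$$
\mathbb P\big([q(x+\sigma\xi_E)]_p\le\lambda\big)\le\big(C\lambda/(\sigma^2\tau)\big)^{p/2}.
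$$

*Proof.* Choose $(n_i,y_i)$ for $i\le2p$ successively, using $I=\{n_1,\dots,n_{i-1}\}$. Along the real direction $y_i$, the earlier entries of $q$ are constant. Entry $n_i$ is a quadratic polynomial whose leading coefficient has modulus at least $\tau$. Given all the other Gaussian coordinates, it lies in $[-\lambda,\lambda]$ with probability at most $C\sqrt{\lambda/(\sigma^2\tau)}$.

The event requires $p$ of the $2p$ chosen entries to lie in $[-\lambda,\lambda]$. For each of the at most $4^p$ selections, apply the last bound repeatedly, starting from the latest index. ∎

### A.3. Many flips

Set $k_0=\lfloor N/\Lambda^{10}\rfloor$ and let $k>k_0$. We apply Lemma 2 to $E=E_Q$ and $U=e^{i\theta}J$, with $p'=\lfloor k/8\rfloor$ in place of $p$.

If $|I|<2p'$, then $E^I$ is $U$-invariant and has dimension at least $k/2$. So some form $y\mapsto y(n)$ has squared norm at least $k/(2N+2)$ on $E^I$. By invariance, the linear form $y\mapsto\overline{(Uy)(n)}$ has the same norm.

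The product of two linear forms of norm one has modulus at least $1/2$ at some unit vector: take the normalized sum of their suitably rotated representing vectors. Rotating this unit vector makes the product purely imaginary. Hence Lemma 2 applies with $\tau=\Lambda^{-11}$.

Let $\Omega_Q$ consist of the $w\in E_Q$ with $\|w\|_\infty\le2$ such that $[\operatorname{Im}(e^{i\theta}\bar w\,Jw)]_{p'}\le\Lambda^{-D}$ for some $\theta$. Since $|\bar w\,Jw|\le C\sqrt N$, we may restrict $\theta$ to $N^2$ equally spaced values at the cost of doubling the threshold. Thus Lemma 1 applies with
$$
\eta=N^2\Lambda^{(14-D)p'/2}.
$$
Here $2^{k+1}\binom Nk\le\Lambda^{11k}$. For a large absolute $D$, the expected count is therefore at most $\Lambda^{-k}$. By (5), with high probability $d(A)\ge\Lambda^{-C}$ whenever $|A|>k_0$.

### A.4. Two uniform estimates

For $\beta\in\mathbb C^{N+1}$, let $T_\beta$ be the circulant matrix with $\widehat{T_\beta x}=\beta\hat x$. If $G=PQ$, then the element $\tilde PQ$ of $E_Q$ equals $T_\beta g$, where $\beta(j)=\tilde P(\omega_j)/P(\omega_j)$.

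Let $\mathcal R_k$ be the set of all vectors of this form with $P,\tilde P\in\mathcal P_k$, all $P(\omega_j)\ne0$, and $\|\beta\|_\infty=1$. Then
$$
\text{every subset of }\mathcal R_k\text{ contains an }N^{-9}\text{-net in }\|\cdot\|_\infty\text{ of size at most }N^{Ck}. \tag{6}
$$
To see this, recall that $M$ real quadratic polynomials in $v\le M$ variables realize at most $(CM/v)^v$ sign patterns in $\{-,0,+\}^M$ [11, 12]. Apply this to
$$
\operatorname{Re}(\tilde P\bar P)(\omega_j)-t|P(\omega_j)|^2,\qquad \operatorname{Im}(\tilde P\bar P)(\omega_j)-t|P(\omega_j)|^2,
$$
with $t\in N^{-10}\mathbb Z\cap[-1,1]$ and $v=4k+4$. Vectors with the same pattern are $N^{-9}$-close.

Call $E_Q$ **flat** if $\|h\|_\infty\le\Lambda^3\sqrt{k/N}\,\|h\|_2$ for all $h\in E_Q$.

**Lemma 3.** *With high probability, $E_{Q_A}$ is flat for every nonempty $A$.*

*Proof.* Let $r=\lceil k\Lambda^4\rceil$. The claim is trivial if $r>N$. Otherwise fix $\beta$ in a net for $\mathcal R_k$. Let $\beta'$ be $\beta$ with its $r$ largest entries set to zero, and put $\tau=[\beta]_r$ and $\beta''=\min(|\beta|,\tau)$. Then
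$$
\|\beta'\|_2\le\|\beta''\|_2,\qquad \sigma\|\beta''\|_2\ge\tau\Lambda\sqrt k .
$$

Each entry of $T_{\beta'}g$ is a centered linear form in $g$ of norm $\|\beta'\|_2/\sqrt{N+1}$. The function $\|\beta''\hat g\|_2$ is $\tau$-Lipschitz and has second moment at least $\sigma^2\|\beta''\|_2^2$. By (3), outside an event of probability $CNe^{-ck\Lambda^2}$,
$$
\|T_{\beta'}g\|_\infty\le\Lambda\sqrt{k/N}\,\|\beta''\|_2,\qquad
\|T_\beta g\|_2\ge\|\beta''\hat g\|_2\ge\tfrac12\sigma\|\beta''\|_2 .
$$
By Cauchy–Schwarz, the $r$ removed frequencies contribute at most $\sqrt{r/N}\,\|T_\beta g\|_2$ to any entry. Hence
$$
\|T_\beta g\|_\infty\le4\Lambda^2\sqrt{k/N}\,\|T_\beta g\|_2 .
$$
Take a union bound over the net and over $k$. Under (4), every $\beta\in\mathcal R_k$ has $\|T_\beta g\|_2\ge N^{-2}$, whereas passing to the net changes $T_\beta g$ by at most $N^{-8}$. The lemma follows. ∎

From now on let $p=\lfloor N/\Lambda^8\rfloor$. The next lemma shows that a flip cannot change many amplitudes much while nearly preserving the phases.

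**Lemma 4.** *With high probability, for every $A$ with $|A|\le k_0$ there is a $\theta$ such that*
$$
[g_A-e^{i\theta}g]_{160p}\le\Lambda^Cd(A)+N^{-5}.
$$

*Proof.* Fix a unitary circulant $U$. Let $q(x)=\operatorname{Im}(\bar x\,Ux)$ on $E=\mathbb C^{N+1}$, and put $\tau_U=\min_\pm[U\mp \mathrm{Id}]_{39p}$.

*Step 1.* We show that, with probability at least $1-e^{-p}$,
$$
\tau_U\le\Lambda^C[q(g)]_p. \tag{7}
$$

Suppose that $|I|<2p$ and that $|q(y)(n)|\le\tau$ for all $n$ and all unit $y\in E^I$. Let $\Pi$ be the orthogonal projection onto $E^I$, which has corank at most $4p$. With $e_n$ the standard basis, put $x_n=\Pi e_n$ and $w_n=\Pi U^*e_n$. These vectors represent the forms $y(n)$ and $(Uy)(n)$ on $E^I$.

For all but $8p$ indices, $\|x_n\|_2^2\ge1/2$. For such an index write $w_n=\alpha x_n+w'$ with $w'\perp x_n$. Testing $q$ at $x_n/\|x_n\|_2$ gives $|\operatorname{Im}\alpha|\le2\tau$. If $w'\ne0$, testing it at
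$$
\big(x_n/\|x_n\|_2+iw'/\|w'\|_2\big)/\sqrt2
$$
gives $\|w'\|_2\le C\tau$.

So there is a real diagonal matrix $D=\operatorname{diag}(\alpha_n)$ for which all but $8p$ columns of $\Pi(U^*-D)$ have norm at most $C\tau$. Consequently
$$
[U^*-D]_{13p}\le\tau':=C\tau\sqrt{N/p}.
$$

Now $U^*$ commutes with cyclic shifts. Conjugating by a shift and subtracting shows that, for each $j$, at most $26p$ indices $n$ have $|\alpha_n-\alpha_{n+j}|>2\tau'$. Averaging over $j$ yields a value $t=\alpha_{n_0}$ with $[D-t\,\mathrm{Id}]_{26p}\le2\tau'$. Thus $[U-t\,\mathrm{Id}]_{39p}\le3\tau'$. The eigenvalues of $U$ have modulus one, so $t$ is within $3\tau'$ of $\pm1$, and $\tau_U\le6\tau'$.

If $\tau_U>0$, the hypothesis of Lemma 2 therefore holds with $\tau=c\tau_U\sqrt{p/N}$. Conditioning on $g^\circ$ and applying that lemma gives (7).

*Step 2.* Write $U\mp\mathrm{Id}=L+T$, where $\operatorname{rank}L\le r:=39p$ and $\|T\|=\tau_U$. Put $v=Lg$ and $\kappa=\Lambda^{-18}$. We show that, with probability at least $1-e^{-p}$,
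$$
|\operatorname{Im}(\bar gv)(n)|\ge\kappa|v(n)|\quad\text{for all but }4r\text{ indices}. \tag{8}
$$

Condition on $g^\circ$ and on the component of $\xi$ orthogonal to $\ker L$. This fixes $v$. For any $4r$ indices with $v(n)\ne0$, the quantities $\operatorname{Im}(\bar g(n)v(n))/|v(n)|$ are orthonormal real linear forms in $g$.

The real codimension of $\ker L$ is at most $2r$. Hence the vector of these $4r$ quantities has a $2r$-dimensional projection that is Gaussian with covariance $(\sigma^2/2)\mathrm{Id}$. All of them are less than $\kappa$ in modulus with probability at most $(C\kappa/\sigma)^{2r}$. Multiplying by $\binom{N+1}{4r}\le(C\Lambda^8)^{4r}$ proves (8).

*Step 3.* We have $\operatorname{Im}(\bar gv)=q(g)-\operatorname{Im}(\bar g\,Tg)$. Under (4), also $[Tg]_p\le C\tau_U\sqrt{N/p}$. Discarding $4r+2p\le160p$ indices and using (7) and (8), we obtain
$$
[Ug\mp g]_{160p}\le\Lambda^C[q(g)]_p .
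$$

Every rotation of $g_A$ with $|A|\le k_0$ equals $T_\beta g$ for some $\beta\in\mathcal R_{k_0}$ with entries of modulus one. Since $2N^{Ck_0}e^{-p}\le e^{-p/2}$, the last inequality holds with high probability throughout a net (6) of such vectors. Passing from the net costs at most $N^{-5}$. Finally, apply (5). ∎

### A.5. Few flips

Let $1\le k\le k_0$, and put
$$
\gamma=\Lambda^{-8}k/N\ge N^{-2},\qquad \lambda=\gamma\sqrt{k/N}.
$$
If $E=E_Q$ is not flat, let $\Omega_Q$ be empty. Otherwise, let $\Omega_Q$ consist of the $w\in E$ with $\sigma\le|w(n)|\le2$ for all $n$ and
$$
[Jw-e^{i\theta}w]_{160p}\le\lambda\quad\text{for some }\theta.
$$
We claim that
$$
\mathbb P(x+\sigma\xi_E\in\Omega_Q)\le(\Lambda^6\gamma)^k\qquad\text{for all }x\in E. \tag{9}
$$

*Localizing the angle.* First,
$$
\mathbb P(\|\sigma\xi_E\|_2>\sqrt k)\le2^{k+1}e^{-k\Lambda^2/2}\le\gamma^k .
$$
Suppose $w,w'\in\Omega_Q$ lie within $\sqrt k$ of $x$, with angles $\theta,\theta'$. Then
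$$
(e^{i\theta}-e^{i\theta'})w=(e^{i\theta}w-Jw)+(Jw'-e^{i\theta'}w')+J(w-w')+e^{i\theta'}(w'-w).
$$
At some index the right side has modulus at most $2\lambda+C\sqrt{k/N}$. So all the angles that occur lie in one arc of length $C\Lambda\sqrt{k/N}$. It therefore suffices to consider $C\Lambda/\gamma$ fixed angles, spaced $\lambda$ apart, with threshold $3\lambda$.

*A fixed angle.* The map $w\mapsto y=\frac12(w-e^{-i\theta}Jw)$ is the real orthogonal projection onto a subspace $V\subset E$ of real dimension $k+1$. Thus $y$ is Gaussian in $V$ with covariance $(\sigma^2/2)\mathrm{Id}$. We must bound the probability that $[y]_{160p}\le2\lambda$.

Independently of $y$, select $\ell=k+1-\lfloor k/\log N\rfloor$ of the $2N+2$ real coordinate forms, one at a time. At each step, let $V'\subset V$ be the common kernel of the forms already selected. Its dimension $d'$ exceeds $k/\log N$. Select the next form uniformly among those whose squared norm on $V'$ is at least $d'/(4N+4)$.

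The squared norms of all the forms on $V'$ sum to $d'$, so the eligible forms contribute at least $d'/2$. By flatness each contributes at most $\Lambda^6k/N$. Hence at least $N/(2\Lambda^7)\ge640p$ forms are eligible.

If $[y]_{160p}\le2\lambda$, at most $320p$ forms exceed $2\lambda$ in modulus at $y$. The selection avoids all of them with probability at least $2^{-\ell}$. On the other hand, for a fixed selection, each form has conditional variance at least $c\sigma^2k/(N\log N)$ given its predecessors. By Fubini's theorem,
$$
\mathbb P([y]_{160p}\le2\lambda)\le2^\ell\big(C\Lambda\gamma\sqrt{\log N}\big)^\ell\le(\Lambda^2\gamma)^\ell .
$$
Since $\gamma^{-1/\log N}\le e^2$, the probability in (9) is at most
$$
\gamma^k+C\Lambda\gamma^{-1}(\Lambda^2\gamma)^\ell\le\gamma^k+C\Lambda^{2k+3}e^{2k}\gamma^k\le(\Lambda^6\gamma)^k .
$$

*Conclusion.* By Lemma 1 and (9), the expected number of sets with $1\le|A|\le k_0$ and $g\in\Omega_{Q_A}$ is at most
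$$
\sum_{k\ge1}2^{k+1}(eN/k)^k(\Lambda^{-2}k/N)^k\le C\Lambda^{-2}.
$$
On the events of (4) and Lemmas 3 and 4, any such $A$ with $d(A)<\Lambda^{-C}(|A|/N)^{3/2}$ has $g\in\Omega_{Q_A}$, provided $C$ is large. Together with A.3, this proves Theorem 3(a). ∎

## Appendix B. Proof of Theorem 3(b)

Write $\check a=a/|a|$. We find zeros near $\mathbb T$ by linearizing $G$ at points where it is small, an idea used in [13, 8, 9].

**Lemma 5.** *Let $1\le m\le N/\Lambda^{19}$ and $\epsilon=\Lambda^{13}m/N^2$. With high probability, $\max_{\mathbb T}|G|\le\Lambda\sqrt N$ and there is a set $Z$ of $m$ zeros whose projections $\check a$ are $1/N$-separated and which satisfy*
$$
\big|\log|a|\big|\le\epsilon,\qquad |G(\check a)|\ge\Lambda^{-4}N^{3/2}\big|\log|a|\big| . \tag{10}
$$

*Proof.* Put $Y=G/(\sigma\sqrt{N+1})$ and define $Y^\circ$ likewise from $g^\circ$. We use normalized arc length on $\mathbb T$.

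Take a smooth $\chi$ with $1_{\{|w|\le1/2\}}\le\chi\le1_{\{|w|\le1\}}$. Replacing the entries of $g^\circ$ one at a time by Gaussians of the same variance (Lindeberg's method) gives
$$
\mathbb E\chi(Y^\circ(z))\ge c\sigma^2-C\sigma^{-3}N^{-1/2}.
$$
By Parseval's identity, $\int\chi(Y^\circ)$ is $C/(\sigma\sqrt N)$-Lipschitz in $g^\circ$. So by (3), the set $S=\{z\in\mathbb T:|Y^\circ(z)|\le1\}$ has measure at least $c\sigma^2$ with high probability. Condition on such a $g^\circ$.

Let $t=\Lambda^{10}m/N$, and let $M$ be the measure of $\{z\in S:|Y(z)|\le t\}$. Each $Y(z)$ is Gaussian with variance one, so $\mathbb EM\ge c\sigma^2t^2$.

With $\Delta=N|z-z'|$, the correlation $\varrho$ of $Y(z)$ and $Y(z')$ is a normalized Dirichlet kernel. It satisfies $|\varrho|\le2/\Delta$ and $1-|\varrho|^2\ge c\min(1,\Delta^2)$. For $z,z'\in S$, the Gaussian density then bounds the covariance of the two indicators by $Ct^4/\Delta$ when $\Delta\ge4$, and by $Ct^2\min(1,t^2/\Delta^2)$ otherwise. Hence
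$$
\operatorname{Var}M\le Ct^3(\log N)/N .
$$
Since $tN\ge\Lambda^{10}$, Chebyshev's inequality gives $M\ge c\sigma^2t^2$ with high probability.

The pair $(Y(z),Y'(z)/N)$ has bounded density. So the set where $|Y|\le t$ and $|Y'|\le\Lambda^{-2}N$ has expected measure at most $C\Lambda^{-4}t^2$. By Markov's inequality, with high probability
$$
S'=\{z\in\mathbb T:|Y(z)|\le t,\ |Y'(z)|\ge\Lambda^{-2}N\}
$$
has measure at least $c\Lambda^{-2}t^2$.

By (4) and Bernstein's inequality, $|Y''|\le C\Lambda^2N^2$ on $\{|z|\le1+1/N\}$. For $z\in S'$ we thus have $|Y'-Y'(z)|\le|Y'(z)|/4$ on the disc of radius $\Lambda^{-5}/N$ about $z$. In particular $Y$ is injective there. By Rouché's theorem it has a zero $a$ within $2t\Lambda^2/N$ of $z$. Also $|Y(\check a)|\ge\frac34|Y'(z)||a-\check a|$, so (10) holds.

Each such zero accounts for at most $Ct\Lambda^2/N$ of the measure of $S'$. So there are at least $c\Lambda^{-4}tN$ of them, and their projections are $c\Lambda^{-5}/N$-separated. A maximal $1/N$-separated subfamily has at least $c\Lambda^{-9}tN\ge m$ members. ∎

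For $a\in Z$, put $H_a=G/(z-a)$. The bound on $G$ and Bernstein's inequality give
$$
|H_a(z)|\le \frac{C\Lambda N^{3/2}}{1+N|z-\check a|},\qquad z\in\mathbb T .
$$
Moreover, $|B_a|=1$ on $\mathbb T$ and $B_a-1=(|a|-1)(z+\check a)/(z-a)$. So for every $A\subset Z$,
$$
|G_A-G|\le C\epsilon\Lambda N^{3/2}\,\Sigma\quad\text{on }\mathbb T,\qquad \Sigma(z)=\sum_{a\in Z}\frac1{1+N|z-\check a|}. \tag{11}
$$
Separation gives $\Sigma\le C\log N$, and $\int\Sigma\le Cm(\log N)/N$. By Parseval's identity,
$$
\|g_A-g\|_2\le\Lambda^{16}m^{3/2}/N\qquad\text{for all }A\subset Z. \tag{12}
$$

Take $m=k$ and $A=Z$. By (4), (12) and the inequality $|\arg(1+w)|\le\pi|w|$, we get $d(A)\le\Lambda^{18}(k/N)^{3/2}$. For $k>N/\Lambda^{19}$, the assertion follows from $d(A)\le\pi/2$. ∎

## Appendix C. Proofs of Theorems 1 and 2

### C.1. Uniqueness and upper bounds in Theorem 1

Fix $g$ and $A$, and put $e_\theta=\arg g_A-\arg g-\theta$. If $A$ is admissible, then for some $\theta$,
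$$
|e_\theta(n)+\delta\psi(n)|_\pi\le\pi\delta\qquad\text{for all }n.
$$
The pixel $n=0$ confines $\theta$, modulo $\pi$, to an interval of length $4\pi\delta$ that does not depend on $\psi$. Replace this interval by $4N+1$ equally spaced points and enlarge the tolerance by $\pi\delta/N$.

For each of these points, pixel $n$ passes its test with probability at most
$$
\Big(1+\frac1{2N}-\frac{|e_\theta(n)|_\pi}{2\pi\delta}\Big)_+ .
$$
The tests are independent, so
$$
\mathbb P(A\text{ is admissible}\mid g)\le CN\exp\big(-Nd(A)/(2\pi\delta)\big).
$$

There are at most $N^k$ sets of size $k$. Hence, with probability at least $1-CN^{-2}$, every admissible $A$ has $Nd(A)\le8\pi\delta|A|\log N$. Combined with Theorem 3(a), this gives
$$
|A|\le\Lambda^C\delta^2N,\qquad d(A)\le\Lambda^C\delta^3 .
$$
In case (a) only $A=\emptyset$ remains, which is the asserted uniqueness. In case (b) we obtain the upper bounds on $d_{\max}$ and on $\nu\le(N+1)^{\Lambda^C\delta^2N}$.

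For the object error, suppose first that $\delta\le\Lambda^{-C'}$ with $C'$ a large absolute constant. Then $|A|\le k_0$. By Lemma 4 and (4), there is a $\theta$ such that, outside $160p\le N/\Lambda$ pixels,
$$
\big|(\tilde f/f)e^{i(\tilde\phi-\phi)}-e^{i\theta}\big|\le\Lambda^C\delta^3\le1/2 .
$$
Since $|\tilde\phi-\phi|\le\pi/4$, the sign of $\tilde f/f$ is constant on these pixels, and the claim follows. If $\delta>\Lambda^{-C'}$, the claim follows from $\|\tilde f\|_2=\|f\|_2\le C\sqrt N$ and Chebyshev's inequality, after enlarging $C$.

### C.2. Lower bounds in Theorem 1

We regard $g$ as a planted solution among its near ambiguities, in the spirit of planting arguments for random constraint problems [14]. Assume $\delta\ge\Lambda^{23}N^{-1/2}$ and put $m=\lfloor\Lambda^{-42}\delta^2N\rfloor\ge\Lambda^3$.

The event of Lemma 5 depends only on $|G|$ on $\mathbb T$. On this event, select the $m$ pairs $\{a,1/\bar a\}$ by a measurable rule that also depends only on $|G|$. The cube
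$$
\mathcal C=\{g_A:A\subset Z\}
$$
is then the same whichever of its $2^m$ vertices we start from.

*Step 1: no vertex is too likely.* Use the coordinates
$$
G=\kappa\prod_j|a_j|^{-1/2}(z-a_j),\qquad a_j=e^{x_j+i\theta_j},\qquad \kappa\in\mathbb C .
$$
A flip changes the sign of one $x_j$ and fixes the other coordinates. By the classical Vandermonde Jacobian from zeros to coefficients, the density in these coordinates is proportional to
$$
\rho(g)\,|\kappa|^{2N}\prod_{i<j}\frac{|a_i-a_j|^2}{|a_ia_j|}, \tag{13}
$$
where $\rho$ is the density of $g$. Given $\mathcal C$, the probabilities of its vertices are therefore proportional to (13).

Flipping $a$ multiplies the product in (13) by
$$
|a|^{2N-2}\,|H_a(1/\bar a)/H_a(a)|^2 .
$$
At every vertex, (10) gives $|H_a(\check a)|\ge\frac12\Lambda^{-4}N^{3/2}$. Bernstein's inequality gives $|H_a'|\le C\Lambda N^{5/2}$ on $\{|z|\le1+1/N\}$. So the logarithm of the multiplier is $O(\Lambda^5N\epsilon)=O(\Lambda^{18}m/N)$.

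Each one-pixel factor of $\rho$ is a mixture of Gaussians of variance at least $\sigma^2$ with centers in the unit disc. Hence $\|\nabla\log\rho\|_2\le C\Lambda^3\sqrt N$ on the convex hull of $\mathcal C$. Together with (12), this shows that the logarithm of (13) varies over $\mathcal C$ by at most
$$
\Lambda^{20}m\sqrt{m/N}\le m/\Lambda .
$$
Each vertex thus has conditional probability at most $2^{-3m/4}$.

*Step 2: the estimate lies in a small set.* Put $\vartheta=\phi_0+\arg b=\arg g-\delta\psi$. For a vertex $g'$, define the box
$$
\mathcal B(g')=\prod_n[\arg g'(n)-\pi\delta,\ \arg g'(n)+\pi\delta]\subset(\mathbb R/2\pi\mathbb Z)^{N+1}.
$$
All these boxes have the same volume $v_0$. Given $g$, the point $\vartheta$ is uniform in $\mathcal B(g)$. Whenever $\vartheta\in\mathcal B(g')$, the vertex $g'$ yields a solution with $\tilde f=\operatorname{sgn}(b)|g'|$.

Fix a vertex $g^*$ depending only on $\mathcal C$, and let $r=\lfloor m/\Lambda^2\rfloor$. Let $\mathcal K$ be the set of points with at most $r$ coordinates outside the corresponding sides of $\mathcal B(g^*)$. Then
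$$
\operatorname{vol}\mathcal K\le\binom{N+1}r\delta^{-r}v_0\le N^{2r}v_0\le2^{m/4}v_0 .
$$
Given $g$ satisfying (4), the expected number of such coordinates of $\vartheta$ is, by (12), at most
$$
\sum_n\frac{|\arg(g^*(n)/g(n))|}{2\pi\delta}\le C\Lambda^{17}m\sqrt{\frac m{\delta^2N}}\le\frac m{\Lambda^3}.
$$
By Markov's inequality, $\vartheta\in\mathcal K$ with high probability.

*Step 3: many boxes overlap.* Let $M(\vartheta)$ be the number of vertices whose boxes contain $\vartheta$. By Step 1, the density of $\vartheta$ given $\mathcal C$ is at most $2^{-3m/4}M(\vartheta)/v_0$. Hence
$$
\mathbb P\big(\vartheta\in\mathcal K,\ M(\vartheta)\le2^{m/4}\ \big|\ \mathcal C\big)\le2^{-m/4}.
$$
So $\nu\ge2^{m/4}$ with high probability, which is the lower bound on $\log\nu$.

Fewer than $2^{m/4}$ sets of zeros have size at most $m/\Lambda^2$. Some admissible set is therefore larger, and Theorem 3(a) gives $d_{\max}\ge\Lambda^{-C}\delta^3$. ∎

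### C.3. Proof of Theorem 2

Whatever the estimate, an admissible set has $d(A)\le2\pi\delta$. If $\delta\le\Lambda^{-C}N^{-3/2}$ with $C$ large, Theorem 3(a) forces $A=\emptyset$. This proves (a).

For (b), apply Lemma 5 with $m=1$ and $Z=\{a\}$. By (11),
$$
\|g_{\{a\}}-g\|_\infty\le\int_{\mathbb T}|G_{\{a\}}-G|\le\Lambda^{16}N^{-3/2}.
$$
By (4), every phase moves by at most $\pi\Lambda^{17}N^{-3/2}\le\delta\pi/2$. Hence $\{a\}$ is admissible for every estimate with $|\phi_0-\phi|\le\delta\pi/2$. ∎
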